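# A SHORT PROOF OF THE LOWER BOUND FOR NONPARAMETRIC TESTS OF POSITIVITY/MONOTONICITY/CONVEXITY

Claude

*Autonomous unpublished manuscript*

Juditsky and Nemirovski proved that testing whether a Hölder signal in white noise is positive, monotone or convex, against alternatives separated in $L_r$, is as hard as recovering the signal, up to a logarithmic factor. We give a short, self-contained proof. The two priors are written down explicitly, as Fejér weights on two interlaced grids, and a single formula gives the hard signals for all the cones. No duality, extremal polynomials, analytic continuation or concentration inequality is needed.

*AMS 2000 subject classifications.* 62G10, 62G08.

*Key words and phrases.* Shape constraints, nonparametric test, minimax lower bound, moment matching, Fejér kernel.

## 1. Introduction.

Suppose that an unknown function $f\colon[0,1]\to\mathbb R$ is seen through the process

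$$dX_n^f(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le 1,\quad X_n^f(0)=0, \tag{1}$$

where $W$ is a standard Wiener process. Given a cone $\mathcal M$ of functions and $r\in[1,\infty)$, put $\Phi_r[f]=\inf_{\phi\in\mathcal M}\|f-\phi\|_r$. The problem is to test

$$H_0\colon\ f\in\mathcal M\qquad\text{against}\qquad H_\varepsilon\colon\ \Phi_r[f]\ge\varepsilon .$$

Under both hypotheses $f$ lies in the Hölder ball $\Sigma=\Sigma_\rho(\beta,L)$, where $\beta,L>0$ and $\rho\ge2L$. Write $\beta=b+\gamma$ with $b$ an integer and $0<\gamma\le1$. Then $\Sigma$ consists of the $b$ times continuously differentiable functions with

$$\|f\|_\infty\le\rho,\qquad |f^{(b)}(t)-f^{(b)}(t')|\le 2L|t-t'|^\gamma\quad(t,t'\in[0,1]). \tag{2}$$

The minimax risk $\mathcal R^*(n)$ is the infimum of those $\varepsilon>0$ for which some test $T$, a Borel $\{0,1\}$-valued functional of (1), satisfies

$$\sup_{f\in\Sigma\cap\mathcal M}P\{T[X_n^f]=1\}+\sup_{f\in\Sigma,\ \Phi_r[f]\ge\varepsilon}P\{T[X_n^f]=0\}\le\tfrac18 . \tag{3}$$

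Plugging an optimal estimate of $f$ into $\Phi_r$ shows that $\mathcal R^*(n)=O(L^{1/(2\beta+1)}n^{-\beta/(2\beta+1)})$. The main theorem of Juditsky and Nemirovski [7, Theorem 1] concerns the cones defined by $f^{(q)}\le0$ with $q\le\beta$. It says that no test improves on the plug-in rate by more than a power of $\ln n$.

We reprove this theorem for all values of the parameters. As in [7], we put independent random coefficients on disjoint bumps and compare two priors with many equal moments. That scheme comes from Lepski, Nemirovski and Spokoiny [9]; see also Ingster [4]. Its three steps compare with earlier work as follows.

1. *The priors.* One prior must live on the negative half-line and the other must have a large positive atom. In [7] they are obtained from the Hahn–Banach and Riesz theorems, a Jordan decomposition and the extremal property of Chebyshev polynomials. The closest later work we know is that of Blanchard, Carpentier and Gutzeit [1, Theorem 3.6]. They treat the orthant in $\mathbb R^d$ and quote the priors from [7].

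   Here the priors are given by formula (10), and their moments agree because roots of unity sum to zero. Moment matching on Chebyshev-type nodes is known from spectrum estimation [6, 8], and a different explicit pair built on Chebyshev roots appears in [3, Appendix B]. What we add is the Fejér weight. It gives the positive atom mass exactly $1/2$, which also makes a concentration argument unnecessary.

2. *The signals.* For $q\ge1$ the $q$th derivative of a bump changes sign, so a fixed function has to be added to keep the null signals in the cone. This idea is from [7], as is the use of integration by parts to bound $\Phi_r$. There the construction needs $q+1$ subintervals and the solution of a moment system. Here it amounts to subtracting a square; see (7).

3. *The distance between the mixtures.* In [7] a Kullback distance is truncated and continued analytically. In [1] a total variation distance is bounded term by term with Stirling's formula. We use the standard second moment calculation for Gaussian likelihood ratios (see [5]), which yields the same series as the Hermite expansions of Cai and Low [2] and Wu and Yang [10]. No novelty is claimed for this step.

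The theorem is stated in Section 2 and proved in Section 3. The only outside result that the proof uses is the Cameron–Martin formula.

## 2. Lower bound on $\mathcal R^*(n)$.

Let $q\ge0$ be an integer. From now on $\mathcal M=\mathcal M_q$ is the set of uniform limits on $[0,1]$ of $C^\infty$ functions $\phi$ with $\phi^{(q)}\le0$. The values $q=0,1,2$ give the nonpositive, the nonincreasing and the concave continuous functions.

**THEOREM 1.** *Let $\beta\ge q$, $\rho\ge 2L$ and $1\le r<\infty$. There are $C=C(\beta)>0$ and $M=M(\beta,L)$ such that, for $n\ge M$,*

$$L^{-1/(2\beta+1)}\,n^{\beta/(2\beta+1)}\,\mathcal R^*(n)\ \ge\ C(\ln n)^{-\vartheta},\qquad \vartheta=\frac{3\beta+2}{2\beta+1}. \tag{4}$$

**REMARK.** Theorem 1 of [7] asserts (4) for some exponent $\vartheta(\beta,r)$, and its proof gives the larger value $(5\beta+2)/(2\beta+1)$. The gain comes from letting the signal-to-noise ratio of a bump grow like $\sqrt{\ln n}$, as is done in [1, 2]. We do not claim that the exponent in (4) is sharp.

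## 3. Proof of Theorem 1.

We first build signals $f_\theta\in\Sigma$, indexed by $\theta\in[-1,1]^N$. They lie in the cone when $\theta\le0$ and are far from it when many coordinates of $\theta$ are positive. We then draw $\theta$ from two product priors. The first always gives a null signal and the second gives an alternative at least half of the time, yet the observation has almost the same law under both.

### 3.1. *Setup.*

#### 3.1.1. *Parameters $N$ and $m$.*

Put

$$\lambda=\Big(\frac{L^2n}{\ln n}\Big)^{1/(2\beta+1)},\qquad N=\lceil\lambda\rceil,\qquad m=\lceil 7\ln n\rceil .$$

Choose $M=M(\beta,L)\ge4$ so that $1\le\lambda\le n/2$ for all $n\ge M$. For these $n$,

$$N\le2\lambda\le n,\qquad nL^2N^{-2\beta-1}\le\ln n,\qquad 7\ln n\le m\le8\ln n. \tag{5}$$

#### 3.1.2. *Functions $f_\theta$.*

Fix a $C^\infty$ function $g$ with compact support in $(0,1)$ such that $|g|\le1$ and $g(s)=s^q/q!$ on $[1/3,2/3]$. Thus $g^{(q)}=1$ on $[1/3,2/3]$. Let $g_i(s)=g(s-i+1)$ for $i=1,\dots,N$.

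Let $G$ be obtained by integrating $(1-\sum_i g_i^{(q)})^2$ from the origin $q$ times; for $q=0$ it is this square itself. For $\theta\in[-1,1]^N$ define

$$F_\theta=\sum_{i=1}^N\theta_ig_i-G,\qquad f_\theta(t)=aF_\theta(Nt),\qquad a=cLN^{-\beta}, \tag{6}$$

with a constant $c$ to be chosen in a moment. The $g_i$ have disjoint supports, so

$$F_\theta^{(q)}=\theta_i\,g_i^{(q)}-\big(1-g_i^{(q)}\big)^2\qquad\text{on }[i-1,i]. \tag{7}$$

In particular, the derivatives of $F_\theta$ of orders $q,\dots,b+1$ are bounded on $[0,N]$, uniformly in $N$ and $\theta$. We can therefore choose $c=c(\beta,q)\in(0,1]$ so that

$$\|f_\theta^{(k)}\|_\infty\le LN^{k-\beta},\qquad q\le k\le b+1. \tag{8}$$

**LEMMA 3.1.** *There is $\kappa=\kappa(q)>0$ such that, for every $\theta\in[-1,1]^N$:*

(a) *$f_\theta\in\Sigma$;*

(b) *$f_\theta\in\mathcal M_q$ if all $\theta_i\le0$;*

(c) *$\Phi_r[f_\theta]\ge\kappa aN^{-1}\sum_i\max(\theta_i,0)$.*

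**PROOF.** (a) The derivatives of $f_\theta$ of order less than $q$ vanish at $0$. Hence $\|f_\theta\|_\infty\le\|f_\theta^{(q)}\|_\infty\le L\le\rho$, by (8) and $q\le\beta$.

If $q=\beta$, then $\gamma=1$ and $\|f_\theta^{(b+1)}\|_\infty\le L$, which gives (2). Otherwise $q\le b$, and (8) with $k=b$ and $k=b+1$ gives

$$|f_\theta^{(b)}(t)-f_\theta^{(b)}(t')|\le LN^{-\gamma}\min(2,N|t-t'|)\le2L|t-t'|^\gamma .$$

(b) For $-1\le\theta_i\le0$ and any real $x$ we have $\theta_ix\le\max(-x,0)\le(1-x)^2$. So (7) is nonpositive.

(c) Fix a nonzero $C^\infty$ function $\psi\ge0$, supported in $[1/3,2/3]$ and scaled so that $|\psi^{(q)}|\le1$. Put

$$\kappa=\int\psi,\qquad w(t)=\sum_{i:\,\theta_i>0}\psi(Nt-i+1).$$

Then $w\ge0$ and $|w^{(q)}|\le N^q$. By (7), $f_\theta^{(q)}=aN^q\theta_i$ on the support of the $i$th term of $w$. For any smooth $\phi$ with $\phi^{(q)}\le0$, integration by parts gives

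$$aN^q\,\frac{\kappa}{N}\sum_{i:\,\theta_i>0}\theta_i\le\int_0^1(f_\theta-\phi)^{(q)}\,w=(-1)^q\int_0^1(f_\theta-\phi)\,w^{(q)}\le N^q\|f_\theta-\phi\|_r .$$

The resulting bound on $\|f_\theta-\phi\|_r$ passes to uniform limits of such $\phi$. $\square$

### 3.2. *Two priors.*

Let $P_\theta$ be the law of the observation (1) when $f=f_\theta$.

**PROPOSITION 3.1.** *For $n\ge M$ there are probability measures $\mu_0$ on $[-1,0]$ and $\mu_1$ on $[-1,1]$ such that:*

(a) *$\mu_1$ has an atom of mass $1/2$ at a point $\sigma\ge1/(4m^2)$;*

(b) *the mixtures $Q_j=\int P_\theta\,\mu_j^{\otimes N}(d\theta)$ satisfy $|Q_1(A)-Q_0(A)|\le1/n$ for every event $A$.*

#### 3.2.1. *From Proposition 3.1 to Theorem 1.*

Suppose that a test $T$ satisfies (3) for some $\varepsilon\le\kappa a\sigma/2$. Parts (a) and (b) of Lemma 3.1 give $Q_0\{T=1\}\le1/8$.

Under $\mu_1^{\otimes N}$, the number of coordinates equal to $\sigma$ is binomial with parameters $N$ and $1/2$. By symmetry it is at least $N/2$ with probability at least $1/2$. On that event $\Phi_r[f_\theta]\ge\varepsilon$ by Lemma 3.1(c), so $P_\theta\{T=1\}\ge7/8$. Therefore

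$$Q_1\{T=1\}-Q_0\{T=1\}\ge\frac7{16}-\frac18>\frac14\ge\frac1n ,$$

contrary to Proposition 3.1(b). Using (5), we conclude that

$$\mathcal R^*(n)\ge\frac{\kappa a\sigma}2\ge\frac{\kappa cL(2\lambda)^{-\beta}}{8m^2}\ge\frac{\kappa c}{2^{\beta+9}}\,L^{1/(2\beta+1)}\Big(\frac{\ln n}n\Big)^{\beta/(2\beta+1)}(\ln n)^{-2}.$$

This is (4), with $C$ the least value of $2^{-\beta-9}\kappa c$ over the finitely many $q\le\beta$. $\square$

### 3.3. *Proof of Proposition 3.1.*

#### 3.3.1. *Choice of $\mu_0$ and $\mu_1$.*

Take two interlaced grids of $2m$ angles each,

$$Z_1=\Big\{\frac{\pi k}m:\ k=0,\dots,2m-1\Big\},\qquad Z_0=Z_1+\frac\pi{2m}.$$

For an integer $l$ with $0<|l|<2m$, the geometric sum of $e^{\mathrm ilx}$ over either grid vanishes. Hence every trigonometric polynomial $S$ of degree less than $2m$ satisfies

$$\frac1{2m}\sum_{x\in Z_j}S(x)=\text{the constant term of }S,\qquad j=0,1. \tag{9}$$

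The Fejér kernel $K(x)=m^{-1}\big|\sum_{k=0}^{m-1}e^{\mathrm ikx}\big|^2$ is a nonnegative trigonometric polynomial of degree $m-1$. Its constant term is $1$, and $K(0)=m$. Writing $\delta_u$ for the unit mass at $u$, we set

$$U(x)=\frac12\Big(\cos x-\cos\frac\pi{2m}\Big),\qquad \mu_j=\frac1{2m}\sum_{x\in Z_j}K(x)\,\delta_{U(x)} . \tag{10}$$

By (9) with $S=K$, both are probability measures. By (9) with $S=KU^k$,

$$\int u^k\,\mu_0(du)=\int u^k\,\mu_1(du),\qquad k=0,\dots,m. \tag{11}$$

We have $|U|\le1$ everywhere. Also $U\le0$ on $Z_0$, since $Z_0\subset[\frac\pi{2m},2\pi-\frac\pi{2m}]$. So the supports are as required. Finally, the node $0\in Z_1$ gives $\mu_1$ an atom of mass $K(0)/(2m)=1/2$ at

$$\sigma=U(0)=\sin^2\frac\pi{4m}\ge\frac1{4m^2}.$$

This proves (a).

#### 3.3.2. *Bounding the distance between $Q_0$ and $Q_1$.*

Let $E$ denote expectation under $P_0$, the law with $\theta=0$, and let $W$ be the noise in (1) under this law. The Cameron–Martin formula states that

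$$\frac{dP_\theta}{dP_0}=\exp\Big\{\sqrt n\int_0^1(f_\theta-f_0)\,dW-\frac n2\|f_\theta-f_0\|_2^2\Big\}.$$

By (6), $\sqrt n\,(f_\theta-f_0)=\sum_i\theta_ih_i$, where $h_i(t)=\sqrt n\,a\,g_i(Nt)$. The $h_i$ are orthogonal and have a common $L_2$-norm $\alpha$. By (5), $\alpha^2\le na^2/N\le\ln n$. The variables $\xi_i=\alpha^{-1}\int h_i\,dW$ are thus independent and standard normal, and

$$\frac{dQ_j}{dP_0}=\prod_{i=1}^N\Lambda_j(\xi_i),\qquad \Lambda_j(y)=\int e^{\alpha uy-\alpha^2u^2/2}\,\mu_j(du).$$

The factors are independent and nonnegative, and each has mean $1$. Replacing $\Lambda_0$ by $\Lambda_1$ in one factor at a time, we get

$$|Q_1(A)-Q_0(A)|\le\frac12E\Big|\prod_i\Lambda_1(\xi_i)-\prod_i\Lambda_0(\xi_i)\Big|\le\frac N2\,E|\Lambda_1(\xi_1)-\Lambda_0(\xi_1)|. \tag{12}$$

Let $\nu=\mu_1-\mu_0$. Its moments are at most $2$ in absolute value, and by (11) they vanish up to order $m$. Since $E\,e^{\alpha(u+v)\xi_1-\alpha^2(u^2+v^2)/2}=e^{\alpha^2uv}$,

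$$\begin{aligned}
E\big(\Lambda_1(\xi_1)-\Lambda_0(\xi_1)\big)^2&=\iint e^{\alpha^2uv}\,\nu(du)\,\nu(dv)=\sum_{k>m}\frac{\alpha^{2k}}{k!}\Big(\int u^k\,\nu(du)\Big)^2\\
&\le4e^{-m}\sum_{k\ge0}\frac{(e\alpha^2)^k}{k!}=4e^{e\alpha^2-m}\le4n^{e-7}\le4n^{-4}.
\end{aligned}$$

By the Cauchy–Schwarz inequality, the right-hand side of (12) is at most $Nn^{-2}\le1/n$. This proves (b) and completes the proof of Theorem 1. $\square$
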